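# PREDICTABILITY AND THE FISHER-RAO CAPACITY OF LINEAR RECURRENT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fisher-Rao generalization bound of Tu, He and Tao for recurrent networks deteriorates with the smallest eigenvalue of the input covariance, whereas its feedforward counterpart does not involve the covariance at all. We ask which property of a stationary input really determines the capacity of the Fisher-Rao ball. For linear recurrent networks, which are what this norm measures, we give an exact formula in terms of the input's prediction-error filter. A length-independent Rademacher bound requires that the input not be perfectly predictable from its past (Szegő's condition). For scalar inputs with piecewise monotone spectral density, this condition is also sufficient, even if the smallest eigenvalue decays faster than every power of the length. For band-limited inputs with added noise, we determine the capacity up to constant factors. Its exponent is the largest value of a harmonic measure over the origin and its saddle points. Finally, for noisy Gaussian inputs, we find the sharp minimax regression risk, whose leading constant does not depend on the covariance.

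## 1 INTRODUCTION

Recurrent neural networks (RNNs) apply the same weights at every step of a sequence. Linear recurrences are the simplest examples, and they are the core of several successful architectures for long inputs (Gu et al., 2022; Orvieto et al., 2023). For such models one wants generalization guarantees that survive as the sequence length $L$ grows.

Most guarantees for RNNs use norms of the weight matrices (Zhang et al., 2018; Chen et al., 2020; Cheng et al., 2024) or of the impulse response (Liu & Li, 2024; Rácz et al., 2024). The Fisher-Rao norm instead adapts to the data. For linear feedforward networks, Liang et al. (2019) bounded the Rademacher complexity of its ball, and the input covariance cancels from their result. Tu et al. (2020) carried the norm over to RNNs, where an input of age $j$ acquires the weight $j+2$. These unequal weights destroy the cancellation, and their bound contains the factor $\lambda_{\min}(\mathbb E\,xx^T)^{-1/2}$. In their text experiments this eigenvalue falls from $4\times10^{-4}$ to $2.5\times10^{-5}$ as $L$ goes from 100 to 300. They propose input noise as a remedy.

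Is the dependence on the covariance real, and if so, what is the right quantity? We show that it is real, and that it reflects how predictable the input is. Our contributions are the following.

- We compute the capacity of the Fisher-Rao ball exactly, and bound it in terms of the prediction and interpolation errors of the input. Szegő's condition is always necessary for bounded capacity. It is sufficient for scalar inputs with piecewise monotone spectral density.
- We determine the effect of noise on band-limited inputs, including the logarithmic factors.
- We show that a form of the feedforward cancellation survives. For noisy inputs, the $j$-th semi-axis of the unit ball is asymptotic to $d/j$, where $d$ is the input dimension. This gives a minimax constant that is free of the covariance.

Section 2 fixes notation. Section 3.1 defines the capacity, Sections 3.2 to 3.4 state the theorems, and Section 3.5 works through examples. Proofs are in the appendices.

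## 2 PRELIMINARIES

A linear RNN with parameters $\theta=(U,W,V)$ reads $x=(x_1,\dots,x_L)\in\mathbb R^{Ld}$ through $h_t=Wh_{t-1}+Ux_t$, $h_0=0$, and outputs
$$f_\theta(x)=Vh_L=\sum_{j=0}^{L-1}a_jx_{L-j},\qquad a_j=VW^jU.$$
The width is unrestricted, so a shift register realizes any $a_0,\dots,a_{L-1}$. For a scalar output, the Fisher-Rao norm of Tu et al. (2020, Eq. (2)) is
$$\|\theta\|_{fs}^2=\mathbb E\Big(\sum_{j=0}^{L-1}(j+2)a_jx_{L-j}\Big)^2 .$$
We study $\mathcal F_{r,L}=\{f_\theta:\|\theta\|_{fs}\le r\}$, the class in their Lemma 3. With $k$ outputs, their norm takes a maximum over outputs inside the expectation, so each output still lies in $\mathcal F_{r,L}$. The Rademacher complexity is $\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\varepsilon_if(x^{(i)})$, with independent signs $\varepsilon_i$ and independent sequences $x^{(i)}$.

**Inputs.** We assume that $x$ is a window of a process for which $\mathbb E\,x_tx_s^T$ depends only on $t-s$. We also assume that every $\Sigma_L=\mathbb E\,xx^T$ is positive definite. Put $\Gamma=\mathbb E\,x_tx_t^T$.

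Let $\mathbb D$ be the unit disc, $\mathbb T$ the unit circle, and $m$ normalized arc length. The spectral measure is defined by $\mathbb E\,x_{t-j}x_{t-l}^T=\int_{\mathbb T} z^{j-l}d\mu$. Write $d\mu=w\,dm+d\mu_s$ with $\mu_s$ singular. The input *has a spectral density* if $\mu_s=0$.

Let $\mathcal V_L$ be the space of polynomials $p(z)=\sum_{j<L}p_jz^j$ with coefficients in $\mathbb C^{1\times d}$. Set
$$p[x]=\sum_jp_jx_{L-j},\qquad \|p\|_\mu^2=\mathbb E|p[x]|^2=\int p\,d\mu\,p^*.$$

**Predictability.** Let $G_L$ be the error matrix of the best linear prediction of $x_L$ from $x_1,\dots,x_{L-1}$. Define
$$P_L=\operatorname{tr}(\Gamma G_L^{-1}),\qquad P=\lim_{L\to\infty} P_L,\qquad Q=\operatorname{tr}\Big(\Gamma\int w^{-1}dm\Big),$$
with $Q=\infty$ unless $w^{-1}$ is integrable. For $d=1$, $P$ and $Q$ are the input power divided by the errors of predicting $x_t$ from its past and from all other times, respectively (Rozanov, 1967). These errors are the geometric and harmonic means of $w$. By contrast, $\lambda_{\min}(\Sigma_L)$ tends to the essential infimum of $w$.

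For a vector or matrix function $g$ analytic in $\mathbb D$, $\|g\|_{H^2}^2$ is the sum of the squared moduli of all its Taylor coefficients. We use the bound $|g(z)|\le\|g\|_{H^2}(1-|z|^2)^{-1/2}$ and the following classical result.

**Proposition 1** (Wiener & Masani, 1957; Helson & Lowdenslager, 1958). *We have $\det G_L\downarrow\exp\int\log\det w\,dm$. Hence $P<\infty$ exactly when **Szegő's condition** $\int\log\det w\,dm>-\infty$ holds. In that case $w=SS^*$ on $\mathbb T$ for a matrix function $S\in H^2$ that is invertible in $\mathbb D$, and the products $pS$ with $p$ a row polynomial are dense in the row space $H^2$. For $d=1$,*
$$S(z)=\exp\Big(\frac12\int\frac{\zeta+z}{\zeta-z}\log w(\zeta)\,dm(\zeta)\Big).$$

We call $A=S^{-1}$ the prediction-error filter.

## 3 MAIN RESULT

### 3.1 Fisher-Rao Capacity

For $b\ge2$ and $u$ analytic in $\mathbb D$, let
$$R_bu(z)=\int_0^1t^{b-1}u(tz)\,dt.$$
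This operator divides the coefficient of $z^j$ by $j+b$. With $T=R_2$, the class $\mathcal F_{r,L}$ consists of the functions $(Tp)[x]$ with $p\in\mathcal V_L$ real and $\|p\|_\mu\le r$. It is therefore an ellipsoid in $L^2$. Its semi-axes are $rs_{j,L}$, where $s_{1,L}\ge s_{2,L}\ge\cdots$ are the singular values of $T$ on $(\mathcal V_L,\|\cdot\|_\mu)$.

**Definition 1.** *The Fisher-Rao capacity is $\kappa_L=\sum_js_{j,L}^2$, the squared Hilbert-Schmidt norm of $T$ on $\mathcal V_L$. It increases with $L$, and we write $\kappa=\lim_L\kappa_L$.*

**Lemma 1.** *With $C=\operatorname{diag}((L+1)I_d,\dots,2I_d)$, we have $\kappa_L=\operatorname{tr}(\Sigma_L^{-1}C^{-1}\Sigma_LC^{-1})$, and*
$$\mathfrak R_n(\mathcal F_{r,L})\le r\sqrt{\kappa_L/n},\qquad \liminf_{n\to\infty}\sqrt n\,\mathfrak R_n(\mathcal F_{r,L})\ge r\sqrt{2\kappa_L/\pi}.$$
*For centered Gaussian inputs, the lower bound holds for every $n$.*

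Thus a bound of order $r/\sqrt n$, uniform in $n$ and $L$, holds if and only if $\kappa<\infty$.

**Remark 1.** Tu et al. split a ReLU RNN into a linear network and a remainder, and use $\|\cdot\|_{fs}$ only for the former. Our results concern the same term. This norm alone cannot control the remainder: with $W=0$, $U=(u,-u)^T$ and $V=(c,c)$, the ReLU network computes $c|u^Tx_L|$ while $\|\theta\|_{fs}=0$.

**Remark 2.** The results do extend to linear recurrences with a ReLU readout. Consider the sums $\sum_iv_i\max(f_{\theta_i},0)$ with $\sum_i|v_i|\|\theta_i\|_{fs}\le r$. This class contains $\mathcal F_{r/2,L}$, and by the contraction lemma its complexity is at most $2\mathfrak R_n(\mathcal F_{r,L})$.

### 3.2 Generalization Bound for Stationary Inputs

The link with prediction comes from an identity. It expresses the map that extracts the coefficient of the newest input through $T$ and a delayed copy of $T$.

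**Lemma 2.** *Let $\Pi p=p(0)$, and let $T'=z^2Tz^{-2}$ on polynomials divisible by $z^2$. Then*
$$\tfrac14\Pi=T'(1-2T)(1-3T)-T(1-3T).$$

By stationarity, the delayed copy is no larger than $T$. This gives part (b) of our first theorem.

**Theorem 1.** *For every stationary input and every $L$:*

*(a) $\kappa_L\ge d\sum_{b=2}^{L+1}b^{-2}$, with equality if and only if $\mathbb E\,x_sx_t^T=0$ for all $s\ne t$ in the window.*

*(b) $\kappa_L\ge P_L^{1/3}/25$. In particular, $\kappa<\infty$ implies Szegő's condition.*

*(c) $\kappa_L\le\pi^2Q$.*

The limit can be evaluated exactly.

**Theorem 2.** *Suppose that the input has a spectral density and satisfies Szegő's condition. Then, with both sides possibly infinite,*
$$\kappa=\sum_{b=2}^\infty\big\|(R_bA)\,S\big\|_{H^2}^2. \tag{1}$$

For a broad class of spectra, the necessary condition in Theorem 1 is also sufficient.

**Theorem 3.** *Let $d=1$, and let the input have a spectral density $w$.*

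*(a) Suppose $\mathbb T$ is a finite union of arcs, in the interior of each of which $w$ is monotone. Then $\kappa<\infty$ if and only if $\int\log w\,dm>-\infty$.*

*(b) If $w(e^{i\phi})$ is non-increasing in $|\phi|\in[0,\pi]$ and $P<\infty$, then*
$$\frac{P}{12000\,\log^4(eP)}\le\kappa\le16P .$$

Both sides of (b) are attained up to constants, as Section 3.5 shows.

The multiclass margin theorem (Mohri et al., 2018, Theorem 9.2) concerns predictors whose $k$ outputs lie in a class $\mathcal F$. With probability at least $1-\delta$, it bounds the test error minus the empirical $\alpha$-margin error by $\frac{4k}\alpha\mathfrak R_n(\mathcal F)+\sqrt{\log(1/\delta)/(2n)}$. Lemma 1 therefore gives the following.

**Corollary 1.** *Fix $L$, $r$ and $\alpha>0$. With probability at least $1-\delta$, every $k$-class linear RNN with $\|\theta\|_{fs}\le r$ satisfies*
$$\text{test error}\le\text{empirical }\alpha\text{-margin error}+\frac{4kr}{\alpha}\sqrt{\frac\kappa n}+\sqrt{\frac{\log(1/\delta)}{2n}} .$$

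**Comparison with existing results.** In mean square, Lemma 3 of Tu et al. (2020) amounts to
$$\kappa_L\le\frac{L\operatorname{tr}\Gamma}{4\lambda_{\min}(\Sigma_L)}. \tag{2}$$
The factor $L$ is easily removed by inserting $\Sigma_L^{-1}\preceq I/\lambda_{\min}$ in Lemma 1. Our theorems also remove the eigenvalue, and they supply lower bounds.

Liu & Li (2024) use a variance-weighted $L^1$ norm of the impulse response, with a logarithmic dependence on the horizon. Rácz et al. (2024) obtain length-independent bounds for deep models, assuming bounded $\ell_1$ and $H_2$ system norms and inputs of bounded total energy. These results do not give ours. A stationary window has expected energy proportional to $L$, and the $\ell_1$ norm can be unbounded on a Fisher-Rao ball with $\kappa<1$ (Section 3.5.2).

The closest analytic work we know is Escribano & Gonzalo (2025), on inequalities $\|q\|_\mu\le c\|q'\|_\mu$ for polynomials vanishing at the origin. They show that on the circle the constant $1$ characterizes multiples of Lebesgue measure. The equality case in Theorem 1(a) is an analogous fact.

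### 3.3 Capacity for Training with Random Noise

Let $E\subsetneq\mathbb T$ be a nonempty finite union of disjoint closed arcs of positive length, called *bands*. Suppose the input has a spectral density with
$$c_1\mathbb 1_EI_d\preceq w\preceq c_2\mathbb 1_EI_d,\qquad c_1>0.$$
Then $\kappa=\infty$ by Theorem 1(b). Adding independent white noise of variance $\sigma^2$ replaces $w$ by $w+\sigma^2I_d$. Let $\kappa(\sigma)$ be the capacity for this noisy input.

Both (2) and Theorem 1(c) scale as $\sigma^{-2}$. The true exponent is strictly smaller. To describe it, define
$$\Omega(z)=\int_{\mathbb T\setminus E}\frac{\zeta+z}{\zeta-z}\,dm(\zeta),\qquad \omega=\operatorname{Re}\Omega .$$
Thus $\omega(z)\in(0,1)$ is the harmonic measure of the spectral gaps seen from $z\in\mathbb D$.

Let $\mathcal Z$ be the finite set consisting of $0$ and the zeros of $\Omega'$ in $\mathbb D$, which are the saddle points of $\omega$. For $\zeta\in\mathcal Z$, let $\ell_\zeta$ be the order of vanishing of $\Omega-\Omega(\zeta)$ at $\zeta$. Put $\nu_0=2/\ell_0$, and $\nu_\zeta=1/\ell_\zeta$ for $\zeta\neq0$.

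A *descent path* from $z\in\mathbb D$ is a continuous path $\gamma:[0,\omega(z)]\to\overline{\mathbb D}$ with $\gamma(0)=z$ and $\Omega(\gamma(u))=\Omega(z)-u$.

**Lemma 3.** *Every point of $\mathbb D$ has at least one descent path, and only finitely many. Each has finite length and ends perpendicularly at an interior point of a band. The union of $E$ and the descent paths from $\mathcal Z$ is connected.*

**Theorem 4.** *As $\sigma\to0$,*
$$\kappa(\sigma)\asymp d\,\max_{\zeta\in\mathcal Z}\ \sigma^{-2\omega(\zeta)}\Big(\log\frac1\sigma\Big)^{-2\nu_\zeta},$$
*with constants depending only on $E,c_1,c_2$.*

**Remark 3.** Saddle heights also govern low-temperature Poincaré constants (Holley et al., 1989). Here analyticity lets us pass between bands through the disc. The barrier there is lower than on the circle, where crossing a gap costs the full factor $\sigma^{-2}$.

### 3.4 Minimax Risk

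The capacity can be large because of a few long axes. The short axes turn out to be universal.

**Lemma 4.** *Suppose the input has a spectral density $w$, and that either $w\succeq\sigma^2I_d$ for some $\sigma>0$, or $d=1$ and $w$ is rational (zeros on $\mathbb T$ are allowed). Then $s_{j,L}$ increases to a finite limit $s_j$ as $L\to\infty$, and $js_j\to d$ as $j\to\infty$.*

Consider $n$ independent observations $(x^{(i)},y^{(i)})$, where $y^{(i)}$ is $f(x^{(i)})$ plus independent $N(0,v)$ noise. Define
$$\mathcal E_{n,L}=\inf_{\hat f}\sup_{f\in\mathcal F_{r,L}}\mathbb E\big(\hat f(x)-f(x)\big)^2,$$
where the infimum is over all estimators and $x$ is a fresh sequence.

**Theorem 5.** *For every centered Gaussian input satisfying the hypothesis of Lemma 4,*
$$\sup_L\mathcal E_{n,L}=(1+o(1))\Big(\frac34\Big)^{1/3}\Big(\frac{r\,d\,v}{n}\Big)^{2/3}\qquad(n\to\infty).$$

**Remark 4.** The covariance enters only through the $o(1)$ term. Passing from the axes of an ellipsoid to the minimax risk is classical (Pinsker, 1980; see Goldenshluger & Tsybakov, 2003, for random designs). The new ingredient is Lemma 4.

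### 3.5 Analysis of the Capacity

Below, $\xi_t$ is scalar white noise of unit variance.

#### 3.5.1 Capacity and the Smallest Eigenvalue

For white noise, $\kappa=\pi^2/6-1\approx0.64$. For $x_t=\xi_t-\xi_{t-1}$ we have $S=1-z$, and (1) gives
$$\kappa=\sum_{b\ge2}\Big(\frac1{b^2}+\sum_{i\ge b}\frac1{i^2(i+1)^2}\Big)=4-\frac{\pi^2}3\approx0.71 .$$
Here $\lambda_{\min}(\Sigma_L)=4\sin^2\frac{\pi}{2L+2}$. The bound (2) therefore grows like $L^3$, and it exceeds $5\times10^4$ at $L=100$.

The gap can be superpolynomial. The density $w(e^{i\phi})=\exp(-(\pi-|\phi|)^{-1/2})$ has $\kappa<\infty$ by Theorem 3. For every $N$ it is $\mathcal O(|1+z|^{2N})$. Testing with $p_j=(-1)^j\chi(j/L)$, for a smooth bump $\chi$ supported in $(0,1)$, gives $\lambda_{\min}(\Sigma_L)=\mathcal O(L^{-2N})$.

#### 3.5.2 Capacity and Predictability

For $x_t=ax_{t-1}+\xi_t$ with $0\le a<1$, we have $A=1-az$, and (1) gives
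$$\kappa=\frac{\pi^2}6-1+\Big(\frac{\pi^2}3-\frac{13}4\Big)\frac{a^2}{1-a^2}.$$
Since $P=1/(1-a^2)$ and $Q=(1+a^2)P$, the upper bounds in Theorems 1(c) and 3(b) are tight up to constants.

Szegő's condition is not sufficient for arbitrary inputs. Take $x_t=\xi_t-\xi_{t-1}+1$, for which $P\le3$ and $\|p\|_\mu^2=\|(1-z)p\|_{H^2}^2+|p(1)|^2$. The choice $p_j=\sin(2\pi j/L)$ has $p(1)=0$ and $\|p\|_\mu^2\le4\pi^2/L$, while
$$(Tp)(1)\to\int_0^{2\pi}\frac{\sin u}{u}\,du>0.$$
So adding a constant offset changes the capacity from at most $0.72$ to at least order $L$. Without the offset, the same $p$ shows that the unit ball contains impulse responses with $\ell_1$ norm at least of order $\sqrt L$.

#### 3.5.3 Capacity and the Position of the Gaps

For a single band, $\Omega'$ has no zeros (see (6)). Theorem 4 then gives
$$\kappa(\sigma)\asymp d\,\sigma^{-2(1-m(E))}\big(\log(1/\sigma)\big)^{-4}.$$
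For $d=1$ this is of order $P/\log^4P$, so the lower bound in Theorem 3(b) is tight.

Now remove the frequencies $a<|\phi|<b$, where $0<a<b<\pi$. Put $\alpha=\tan(a/2)$ and $\beta=\tan(b/2)$. For real $z$, the map $u=(1-z)/(1+z)$ to the half-plane gives
$$\omega=\frac2\pi\Big(\arctan\frac\beta u-\arctan\frac\alpha u\Big).$$
Its maximum, at $u=\sqrt{\alpha\beta}$, is a saddle point by symmetry. It is the only one, because the two zeros of $d\Omega$ on the sphere are reflections of each other in $\mathbb T$. The exponent of $1/\sigma$ is therefore
$$2-\frac8\pi\arctan\sqrt{\alpha/\beta}.$$
For $a=0.001\pi$ and $b=0.1\pi$ it is about $1.75$, although $P$ grows only like $\sigma^{-0.198}$. A single gap of the same total length gives the exponent $0.198$. The effect of noise thus depends on where the missing frequencies lie.

## 4 CONCLUSION

We have determined the Fisher-Rao capacity of linear RNNs on stationary inputs with a spectral density. It is governed by the prediction-error filter, and it can stay bounded while the smallest eigenvalue of the covariance collapses. We also found its exact order under noise injection and a universal minimax constant.

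The results do not improve the ReLU remainder term of Tu et al. (2020). Also, $\kappa=\infty$ excludes a uniform Rademacher bound of order $n^{-1/2}$, but not every form of learnability. We do not know the best exponent in Theorem 1(b), which our examples place between $1/3$ and $1$.

## A Proofs in Section 3.1

### A.1 Proof of Lemma 1

*Proof.* Identify $p$ with the row $(p_{L-1},\dots,p_0)$, so that $\|p\|_\mu^2=p\Sigma_Lp^*$. For a real matrix $N$, the operator $p\mapsto pN$ has squared Hilbert-Schmidt norm
$$\|\Sigma_L^{-1/2}N\Sigma_L^{1/2}\|_F^2=\operatorname{tr}(\Sigma_L^{-1}N\Sigma_LN^T). \tag{3}$$
Taking $N=C^{-1}$ gives the formula for $\kappa_L$.

Let $Y=n^{-1/2}\sum_i\varepsilon_ix^{(i)}$, so $\mathbb E\,YY^T=\Sigma_L$. By Cauchy-Schwarz and its equality case,
$$\sqrt n\,\mathfrak R_n(\mathcal F_{r,L})=r\,\mathbb E\|\Sigma_L^{-1/2}C^{-1}Y\|_2 .$$
The norm on the right has second moment $\kappa_L$, which gives the upper bound.

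If $Y$ is Gaussian, this norm is distributed as $(\sum_js_{j,L}^2g_j^2)^{1/2}$ with $g_j$ standard normal. By Jensen's inequality its mean is at least $(\sum_js_{j,L}^2(\mathbb E|g_j|)^2)^{1/2}=\sqrt{2\kappa_L/\pi}$. For centered Gaussian inputs $Y$ is Gaussian. In general, apply the central limit theorem and Fatou's lemma. □

## B Proofs in Section 3.2

Throughout the remaining proofs, write
$$q_p(z)=z^2(Tp)(z)=\int_0^z\zeta\,p(\zeta)\,d\zeta .$$
For any orthonormal basis $(p^{(i)})$ of $\mathcal V_L$, we have $\kappa_L=\sum_i\|q_{p^{(i)}}\|_\mu^2$. The squared norm of a linear functional is the sum of its squared moduli on such a basis. Hence for $d=1$,
$$\kappa_L=\int\sup_{p\in\mathcal V_L,\ \|p\|_\mu\le1}|q_p(z)|^2\,d\mu(z). \tag{4}$$
If $d=1$, Szegő's condition holds and $\|p\|_\mu\le1$, then $\|pS\|_{H^2}\le1$. Therefore
$$|p(z)|\le|A(z)|(1-|z|^2)^{-1/2},\qquad z\in\mathbb D. \tag{5}$$

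### B.1 Proof of Lemma 2

*Proof.* The operator $(1-2T)(1-3T)$ multiplies $z^j$ by $j(j-1)/(j+2)^2$, so its range is divisible by $z^2$. For $j\ge2$, $T'$ multiplies $z^j$ by $1/j$. The first term of the identity thus multiplies $z^j$ by $(j-1)/(j+2)^2$ for $j\ge2$, and by $0$ for $j=0,1$.

The operator $T(1-3T)$ multiplies $z^j$ by $(j-1)/(j+2)^2$ for every $j$. The difference is $1/4$ at $j=0$ and zero otherwise. □

### B.2 Proof of Theorem 1

*Proof.* (a) The eigenvalues of $T$ on $\mathcal V_L$ are $1/(j+2)$ for $0\le j<L$, with eigenspaces $z^j\mathbb C^{1\times d}$. By Schur's inequality, the squared Hilbert-Schmidt norm is at least the sum of the squared eigenvalues, with equality exactly when $T$ is normal. Normality means that these eigenspaces are mutually orthogonal.

(b) The last diagonal block of $\Sigma_L^{-1}$ is $G_L^{-1}$, so (3) gives $\|\Pi\|_{HS}^2=P_L$. Put $K=\sqrt{\kappa_L}\ge1/2$. Multiplication by $z^2$ preserves $\|\cdot\|_\mu$, so $T'$ has Hilbert-Schmidt norm at most $K$ on the polynomials in $\mathcal V_L$ divisible by $z^2$. Lemma 2 gives
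$$\sqrt{P_L}\le4\big[K(1+2K)(1+3K)+K(1+3K)\big]\le4K\cdot6K\cdot5K=120K^3 .$$
Since $120^2<25^3$, the claim follows.

(c) Assume $J=\int w^{-1}dm$ is finite. We use the sawtooth kernel from Toeplitz's proof of Hilbert's inequality: $h(e^{i\phi})=i(\pi-\phi)$ for $0<\phi<2\pi$. It satisfies $|h|\le\pi$, and its $b$-th Fourier coefficient is $1/b$ for $b\ne0$. Thus
$$q_p(z)=\int h(z\bar\zeta)\,\zeta^2p(\zeta)\,dm(\zeta),\qquad z\in\mathbb T.$$
For a column vector $e$, we have $|pe|\le(pwp^*)^{1/2}(e^*w^{-1}e)^{1/2}$. Cauchy-Schwarz then gives
$$|q_p(z)e|\le\pi\|p\|_\mu(e^*Je)^{1/2}.$$
Hence $\sum_iq_{p^{(i)}}(z)^*q_{p^{(i)}}(z)\preceq\pi^2J$ for every $z\in\mathbb T$. Integrating the trace against $d\mu$ yields $\kappa_L\le\pi^2\operatorname{tr}(J\Gamma)$. □

### B.3 Proof of Theorem 2

*Proof.* For a row $g\in H^2$, define the analytic function
$$\mathcal Tg=\big(R_2(gA)\big)S.$$
Each Taylor coefficient of each entry of $\mathcal Tg$ depends linearly on finitely many coefficients of $g$, so it is a bounded functional on $H^2$. For any orthonormal basis $(g_i)$, Parseval's identity shows that $\sum_i\|\mathcal Tg_i\|_{H^2}^2$ is the sum of the squared norms of these functionals. This sum, finite or not, is therefore independent of the basis. We evaluate it in two bases.

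Since $\mu_s=0$, the map $p\mapsto pS$ is an isometry into $H^2$, and its range is dense by Proposition 1. Also $\mathcal T(pS)=(Tp)S$. Orthonormalize the monomials in order of degree and multiply them by $S$. In this basis the sum is $\lim_L\kappa_L$.

Next take the basis $z^je_a$, where $e_1,\dots,e_d$ are the coordinate rows. We have
$$\mathcal T(z^je_a)=z^je_a(R_{j+2}A)S.$$
In this basis the sum is the right side of (1). □

### B.4 Proof of Theorem 3

*Proof.* (a) Necessity is Theorem 1(b). Conversely, assume $\log w\in L^1$, and let $z_0$ be the midpoint of an arc of monotonicity. The density is positive in the interior of the arc, since otherwise it would vanish on a subarc. So $w$ is bounded below near $z_0$. The Poisson formula for $\log|S|$ then shows that $|A(tz_0)|$ is bounded for $0\le t<1$.

Let $\|p\|_\mu\le1$. Integrating (5) along this radius bounds $|q_p(z_0)|$ by a constant independent of $p$ and $L$. For $z$ in the interior of the same arc, Cauchy-Schwarz and monotonicity give
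$$|q_p(z)-q_p(z_0)|^2\le2\pi\int_{[z_0,z]}\frac{d\phi}{w}\le4\pi^2\Big(\frac1{w(z)}+\frac1{w(z_0)}\Big).$$
The right side is integrable against $w\,dm$. Summing over the finitely many arcs in (4) gives $\kappa<\infty$.

(b) Normalize $\Gamma=1$, so that $P=A(0)^2\ge1$. Let $K_t$ be the Poisson kernel at $t\in[0,1)$. Since $w$ is even,
$$A(t)=\exp\Big(-\frac12\int K_t\log w\,dm\Big)>0.$$
Both $K_t$ and $\log w$ are non-increasing in $|\phi|$, so Chebyshev's integral inequality gives $A(t)\le A(0)$.

Split $q_p=q_p(1)+(q_p-q_p(1))$. For $\|p\|_\mu\le1$, Cauchy-Schwarz gives
$$|q_p(e^{i\phi})-q_p(1)|^2\le2\pi|\phi|/w(e^{i\phi}).$$
As in (4), the second summand therefore defines an operator into $L^2(\mu)$ with Hilbert-Schmidt norm at most $\pi$.

The first summand has rank one. With $g=pS$ we have $q_p(1)=\int_0^1tA(t)g(t)\,dt$, which is a bounded functional of $g\in H^2$. By density, its norm on $\mathcal V_L$ increases to $\Lambda$, where
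$$\Lambda^2=\sum_{b\ge2}\Big(\int_0^1t^{b-1}A(t)\,dt\Big)^2 .$$
The triangle inequality gives $|\sqrt\kappa-\Lambda|\le\pi$. Since $\Lambda^2\le(\pi^2/6-1)P$, we obtain $\sqrt\kappa\le(0.81+\pi)\sqrt P\le4\sqrt P$.

For the lower bound put $\lambda=\log(eP)\ge1$. From $\log^+w\le w/e$ we get
$$\int|\log w|\,dm=2\int\log^+w\,dm+\log P\le\lambda.$$
For $t\le1/(2\lambda)$ we have $|K_t-1|\le2t/(1-t)\le2/\lambda$, and hence $A(t)\ge A(0)/e$. The term $b=2$ now gives $\Lambda\ge\sqrt P/(8e\lambda^2)$.

By Theorem 1(a), $\sqrt\kappa>0.8$, so $\Lambda\le\sqrt\kappa+\pi\le5\sqrt\kappa$. The claim follows because $(40e)^2<12000$. □

## C Proofs in Section 3.3

### C.1 Proof of Lemma 3

*Proof.* Let the gaps run counterclockwise from $\alpha_j$ to $\beta_j$. Direct integration gives
$$\Omega'(z)=\frac1{\pi i}\sum_j\Big(\frac1{z-\beta_j}-\frac1{z-\alpha_j}\Big). \tag{6}$$
Let $X$ be $\overline{\mathbb D}$ with these endpoints removed. Then $\Omega$ is analytic near $X$, has finitely many critical points, and $|\operatorname{Im}\Omega|\to\infty$ at the removed points. On $X$, we have $\omega=0$ exactly on the interior of $E$, and $\omega=1$ exactly on the gaps. By Hopf's lemma, $\Omega'\ne0$ on $X\cap\mathbb T$.

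Near any $\zeta\in X$ we can write $\Omega=\Omega(\zeta)-\varphi^\ell$, with $\varphi$ conformal and $\varphi(\zeta)=0$. A descent path therefore continues uniquely through a regular point, and in $\ell$ ways from a critical point. It stays in a compact subset of $X$, because $\operatorname{Im}\Omega$ is constant along it. So it can be continued until $\omega=0$. These local descriptions give the first two assertions.

For connectedness, let $Y_j$ be the set of points of $\mathbb D$ having a descent path to band $j$. These sets cover $\mathbb D$. Each is nonempty, since $\Omega$ is conformal near an interior point of the band.

We claim that $Y_j$ is closed in $\mathbb D$. Let $z_n\to z\in\mathbb D$ have descent paths to band $j$, reparametrized linearly on $[0,1]$. The paths lie in one compact subset of $X$. If they were not equicontinuous, there would be subarcs of diameter bounded below whose images under $\Omega$ shrink to a point. A Hausdorff limit of these subarcs would be a nontrivial continuum on which $\Omega$ is constant, which is impossible. The Arzelà-Ascoli theorem now gives a descent path from $z$ to band $j$.

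Since $\mathbb D$ is connected, any two of the sets $Y_j$ are linked by a chain in which consecutive sets meet. If $z\in Y_i\cap Y_j$ with $i\ne j$, the corresponding two paths first separate at a critical point. That point has descent paths to both bands. Thus all bands lie in one component of the union, and a descent path joins $0$ to this component. □

### C.2 Proof of Theorem 4

*Proof.* **Reduction.** If $c\mu\preceq\mu'\preceq c'\mu$, the trace formula in Lemma 1 shows that the two capacities differ by a factor of at most $c'/c$. We may therefore take the density to be $(\mathbb 1_E+\sigma^2\mathbb 1_{\mathbb T\setminus E})I_d$. Its capacity is $d$ times the scalar one, so assume $d=1$.

Put $M=\log(1/\sigma)$. Then $A=e^{M\Omega}$. Define
$$B_\zeta=e^{M\omega(\zeta)}M^{-\nu_\zeta},\qquad B=\max_{\zeta\in\mathcal Z}B_\zeta.$$
Each $B_\zeta$ tends to infinity. We must show $\kappa\asymp B^2$.

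**Integrals along descent paths.** Let $\gamma$ descend from $\zeta\in\mathcal Z$, and write $\ell=\ell_\zeta$ and $\nu=\nu_\zeta$. For small $u$ we have $\gamma(u)=\varphi^{-1}(\eta u^{1/\ell})$ with $\eta^\ell=1$, and every such root $\eta$ occurs. With $c=(\varphi^{-1})'(0)\neq0$,
$$\gamma(u)\gamma'(u)=c_\gamma u^{\nu-1}(1+o(1)),\qquad c_\gamma=\begin{cases}\zeta c\eta/\ell,&\zeta\ne0,\\ c^2\eta^2/\ell,&\zeta=0.\end{cases}$$
Along the path, $A(\gamma(u))=e^{M\Omega(\zeta)}e^{-Mu}$. By Lemma 3, $(1-|z|^2)^{-1/2}$ is integrable along it. The part with $u\ge u_0>0$ is therefore exponentially smaller than $B_\zeta$, and substituting $t=Mu$ near $u=0$ gives
$$\int_\gamma\frac{|zA(z)|}{\sqrt{1-|z|^2}}\,|dz|=\mathcal O(B_\zeta), \tag{7}$$
$$\int_\gamma zA(z)\,dz=e^{M\Omega(\zeta)}M^{-\nu}\Big(c_\gamma\int_0^\infty t^{\nu-1}e^{-t}dt+o(1)\Big). \tag{8}$$

**Upper bound.** Let $p$ be a polynomial with $\|p\|_\mu\le1$. By (5) and (7), $q_p$ varies by $\mathcal O(B)$ along each descent path from $\mathcal Z$. By Cauchy-Schwarz, it varies by at most $2\pi$ along a band and at most $2\pi/\sigma$ along a gap.

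Since $q_p(0)=0$, the connectedness in Lemma 3 gives $|q_p|=\mathcal O(B)$ on $E$. It follows that $|q_p|=\mathcal O(B+1/\sigma)$ on the gaps, where the density is $\sigma^2$. By (4), $\kappa_L=\mathcal O(B^2)$ uniformly in $L$.

**Lower bound.** Let $q(z)=\int_0^z\zeta A(\zeta)\,d\zeta=z^2R_2A(z)$. Since $A$ is bounded for each fixed $\sigma$, $q$ is continuous on $\overline{\mathbb D}$. The first term of (1) gives
$$\kappa\ge\int_E|q|^2dm.$$
In the interior of a band, $|q'|=1$, so $q$ varies by at most $2\pi$ there. It thus suffices to find, for each $\zeta\in\mathcal Z$, a point of $E$ where $|q|$ is at least a constant times $B_\zeta$.

For $\zeta=0$, take the endpoint of any descent path and apply (8). For $\zeta\ne0$ we have $\ell\ge2$, so we can choose two descent paths with different $\eta$, and hence different $c_\gamma$. By (8), the values of $q$ at their endpoints differ by at least a constant times $B_\zeta$. One of the two endpoints is the required point. □

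## D Proofs in Section 3.4

### D.1 Proof of Lemma 4

*Proof.* Szegő's condition holds in both cases. We first show that
$$\delta(t)=\|A(t\,\cdot)S-I_d\|_{H^2}$$
is bounded on $[0,1)$ and tends to $0$ as $t\to1$.

If $w\succeq\sigma^2I_d$, then $\|p\|_{H^2}\le\sigma^{-1}\|pS\|_{H^2}$. By density, multiplication by $A$ is bounded on $H^2$, so $A$ is bounded in $\mathbb D$. The claim follows from $A(tz)S(z)-I_d=A(tz)(S(z)-S(tz))$.

If $w$ is scalar and rational, then $S$ is rational, with no zeros in $\mathbb D$ and no poles in $\overline{\mathbb D}$. Since $|1-u|\le2|1-tu|$ for $|u|\le1$, the ratio $S(z)/S(tz)$ is uniformly bounded. The claim follows by dominated convergence.

Consequently,
$$\|b(R_bA)S-I_d\|_{H^2}\le\int_0^1bt^{b-1}\delta(t)\,dt\to0\qquad(b\to\infty).$$
Let $\mathcal T$ be as in B.3. Let $\mathcal T_0$ multiply $z^je_a$ by $1/(j+2)$, and put $\Delta=\mathcal T-\mathcal T_0$. We have shown that $\|\Delta(z^je_a)\|_{H^2}=o(1/j)$.

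In particular, $\Delta$ and $\mathcal T$ are Hilbert-Schmidt operators on $H^2$. The subspaces $\mathcal V_LS$ increase and have dense union, so $s_{j,L}$ increases to the singular value $s_j(\mathcal T)$.

Deleting the first $dN$ columns of $\Delta$ leaves squared Hilbert-Schmidt norm $o(1/N)$. Therefore
$$dN\,s_{2dN}(\Delta)^2\le\sum_{j>dN}s_j(\Delta)^2=o(1/N),$$
which gives $s_j(\Delta)=o(1/j)$. On the other hand, $js_j(\mathcal T_0)\to d$.

Ky Fan's inequality $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$ gives, for $i<j$,
$$s_{j+i}(\mathcal T_0)-s_i(\Delta)\le s_j(\mathcal T)\le s_{j-i}(\mathcal T_0)+s_i(\Delta).$$
Take $i=\lfloor\epsilon j\rfloor$, multiply by $j$, and let $j\to\infty$ and then $\epsilon\to0$. □

### D.2 Proof of Theorem 5

We use the following result.

**Proposition 2** (Pinsker, 1980). *Let $s_j\downarrow0$. Observe $\vartheta_j+\sqrt\epsilon\,g_j$, where the $g_j$ are independent standard normal and $\sum_j\vartheta_j^2/s_j^2\le r^2$. Define $\lambda$ by $\epsilon\sum_js_j^{-1}(\lambda-s_j^{-1})_+=r^2$, and put $\tau_j=(1-1/(\lambda s_j))_+$. The estimator that multiplies observation $j$ by $\tau_j$ has worst-case squared risk $\epsilon\sum_j\tau_j$. As $\epsilon\to0$, this is asymptotically equal to the minimax risk $\mathcal M(r,\epsilon)$.*

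*Proof of Theorem 5.* Since $s_j\sim d/j$, Riemann sums give $\epsilon d\lambda^3/6\sim r^2$ and
$$\mathcal M(r,\epsilon)\sim\epsilon d\lambda/2\sim(3/4)^{1/3}(rd\epsilon)^{2/3}. \tag{9}$$
The singular value decomposition of $T$ on the real polynomials in $\mathcal V_L$ provides independent standard normal features $\phi_1(x),\dots,\phi_{Ld}(x)$ such that
$$\mathcal F_{r,L}=\Big\{\sum_j\vartheta_j\phi_j:\ \sum_j\vartheta_j^2/s_{j,L}^2\le r^2\Big\}.$$
Put $N=\lfloor\sqrt n\rfloor$. Then $r^2s_N^2=\mathcal O(1/n)$.

**Upper bound.** Run least squares on the first $\min(N,Ld)$ features. The omitted features act as independent Gaussian noise of variance at most $r^2s_N^2$. So the estimates are unbiased, and by the inverse Wishart mean each has variance at most
$$\epsilon=\frac{v+r^2s_N^2}{n-N-1}\sim \frac vn.$$
Multiply them by the weights $\tau_j$ for this $\epsilon$. Only $\mathcal O(n^{1/3})$ weights are nonzero, which is fewer than $N$ for large $n$. The risk of this rule depends only on the means and variances of the estimates, and $s_{j,L}\le s_j$. It is therefore at most $\epsilon\sum_j\tau_j$, uniformly in $L$.

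**Lower bound.** Fix $\delta\in(0,1)$. Choose $L$ so large that $Ld\ge N$ and $s_{j,L}\ge(1-\delta)s_j$ for all $j\le N$. Restrict $\vartheta$ to its first $N$ coordinates. The other features are then independent of the labels and of the $n\times N$ design matrix $\Phi$. Since $N=o(n)$, the event $\Phi^T\Phi\preceq(1+\delta)nI$ has probability $1-o(1)$.

Given the design, least squares is a sufficient statistic, normally distributed with mean $\vartheta$ and covariance $v(\Phi^T\Phi)^{-1}$. On the above event it can be simulated from the sequence model with $\epsilon=v/((1+\delta)n)$ by adding independent Gaussian noise.

Now take any regression estimator. Draw the design conditionally on this event, simulate the labels, and project the estimate onto the first $N$ features. This gives a randomized estimator in the sequence model whose risk is at most $1+o(1)$ times the original risk. Randomization does not help under squared loss, and estimating the remaining coordinates by zero adds $\mathcal O(1/n)$. Hence
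$$\mathcal E_{n,L}\ge(1-o(1))\,\mathcal M\Big((1-\delta)r,\frac v{(1+\delta)n}\Big)-\mathcal O(1/n).$$
Apply (9) and let $\delta\to0$. □
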